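# A Tight Tradeoff Between Size and Path Norm in Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$-path norm bounds the capacity of a ReLU network independently of its size. We show that, for recurrent networks, the norm needed to solve a task depends very strongly on the size. Consider parity, or any regular language outside $\mathrm{AC}^0$, on inputs of length at most $T$. The least path norm with which $n$ hidden units attain unit margin is $\exp(T^{\Theta(1/n)})$, for fixed $n$ and large $T$. The lower bound allows any number of layers and arbitrary real weights chosen for the given $T$. For regular languages in $\mathrm{AC}^0$, constant size and polynomial path norm suffice.

## 1 Introduction

Norm-based capacity control measures a network by the magnitude of its weights instead of their number. Neyshabur [17] develops this view around the path norm. Following [18], he shows that ReLU networks of depth $d$ and $\ell_1$-path norm at most $\phi$ have Rademacher complexity $O\big(2^d\phi\sqrt{\log(2n_{\rm in})/m}\big)$ on $m$ inputs in $[-1,1]^{n_{\rm in}}$, whatever their size. He asks whether the exponential dependence on depth can be avoided. He also suggests that larger networks generalize better because extra units make room for solutions of smaller norm. Finally, he extends path regularization to recurrent neural networks (RNNs), whose depth grows with the input length $T$.

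The factor $2^d$ has since been reduced to about $\sqrt d$ [2, 8, 9]. Does the path norm therefore give a guarantee for RNNs that is polynomial in $T$? This depends on how large the norm itself must be. Three units compute parity at every length, with path norm of order $2^T$. Can better weights make it polynomial? How much do additional units help?

We answer these questions for every regular language. Outside $\mathrm{AC}^0$, no fixed size gives a polynomial path norm, and the norm keeps falling as units are added.

### 1.1 Main Contributions

1. *A lower bound (Theorem 2).* Every RNN with $n$ hidden units needs path norm $\exp(T^{1/(3n+2)})$ on these tasks.
2. *A matching construction (Theorem 3).* With $O(k)$ units, path norm $\exp(O(kT^{1/k}\log T))$ suffices for every regular language.
3. *A dichotomy (Theorem 1).* Polynomial path norm is attainable at some fixed size exactly for the regular languages in $\mathrm{AC}^0$.

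**Related Works.** The closest results are impossibility theorems for restricted recurrences. Knorozova and Ronca [12] show that cascades of sign or tanh neurons with positive recurrent weights recognize exactly the star-free regular languages. Sarrof et al. [21], Grazzi et al. [10] and Nowak et al. [19] prove related limits for linear recurrences in finite precision. Miller and Hardt [16] approximate contractive RNNs by feedforward networks.

We borrow the use of periodic inputs from [10, 12, 21]. Those arguments fix one restricted network and let time go to infinity. Here the recurrent matrix is unrestricted and may depend on $T$, so the task is solvable and the question is its cost. Norm-based bounds for RNNs appear in [4], and separations in norm between depths in [20]. We know of no earlier superpolynomial lower bound on the path norm of RNNs whose weights may depend on $T$.

Our proof uses the hierarchy of cycles of Freidlin and Wentzell [6], and discounted fixed points in the manner of Kohlberg [13]. It can be read as a quantitative, discrete-time relative of non-Zeno theorems for piecewise linear systems [3]. The construction uses multiple time scales, as in [5].

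## 2 Preliminaries

Letters of a finite alphabet $\Sigma$ are encoded as one-hot vectors. As in [17], an RNN with $d$ hidden layers computes
$$h^i_t=[W^i_{\rm in}h^{i-1}_t+W^i_{\rm rec}h^i_{t-1}]_+,\qquad h^0_t=x_t,\quad h^i_0=0,\qquad f(x_1\cdots x_t)=W_{\rm out}h^d_t\in\mathbb R .$$
Biases can be simulated, since the input coordinates sum to one. The *size* is the total number of hidden units. The *path norm* $\phi(T)$ sums, over all paths from an input to the output at time $T$ in the unrolled network, the absolute value of the product of the weights.

An RNN *recognizes $\mathcal L$ up to length $T$* if, on nonempty words of length at most $T$, $f\ge1$ inside $\mathcal L$ and $f\le-1$ outside. Let $\Phi_n(\mathcal L,T)$ be the infimum of $\phi(T)$ over such RNNs of size at most $n$.

Let $\eta:\Sigma^*\to\mathcal M$ be the syntactic morphism of a regular language $\mathcal L$. By Barrington et al. [1], the following are equivalent:

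- $\mathcal L\in\mathrm{AC}^0$;
- no set $\eta(\Sigma^t)$, $t\ge1$, contains a nontrivial group;
- $\mathcal L$ is definable in first-order logic with order and the predicates "position $\equiv r \pmod q$".

Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm or its induced operator norm. Absolute values and inequalities of vectors and matrices are entrywise.

## 3 Size and Path Norm

**Theorem 1.** *Let $\mathcal L$ be regular. If $\mathcal L\in\mathrm{AC}^0$, then $\Phi_n(\mathcal L,T)\le T^{O(1)}$ for some fixed $n$. Otherwise there is a constant $C=C(\mathcal L)$ such that, for every $n\ge C$ and all sufficiently large $T$,*
$$\exp\big(T^{1/(3n+2)}\big)\le\Phi_n(\mathcal L,T)\le\exp\big(T^{C/n}\big).$$

The lower bound uses only one periodic family of examples.

**Theorem 2.** *Fix $n$, words $w,u,w'$ with $|u|$ a positive multiple of $(2n)!$, and a nonconstant periodic sequence $y_k\in\{\pm1\}$. Let $T$ be sufficiently large. If an RNN of size at most $n$ satisfies $y_kf(wu^kw')\ge1$ for all $k\ge1$ with $|wu^kw'|\le T$, then $\phi(T)>\exp(T^{1/(3n+2)})$.*

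**Proof sketch.** After rescaling, the weights define a Markov chain with fewer than $3n$ time scales. Some wide range of scales is therefore unused. On windows whose length lies in this range, the largest pre-activation that still changes sign varies slowly. Shrinking the window slightly freezes its sign. Repeating this leaves a window on which the network is linear up to an exponentially small error, and there its output cannot keep changing sign. The full proof is in Sections 4.1–4.6.

**Theorem 3.** *For every regular $\mathcal L$ there is $C$ such that, for all integers $1\le k\le\log_2T$, some one-layer RNN of size at most $Ck$ recognizes $\mathcal L$ up to length $T$ with $\log\phi(T)\le CkT^{1/k}\log T$.*

**Capacity.** Outside $\mathrm{AC}^0$, even the depth-free bound $\phi/\sqrt m$ is vacuous for every correct network of size $n$ until $m\ge\exp(2T^{1/(3n+2)})$. The VC dimension of these networks is polynomial in $n$ and $T$ [14]. The group-norm bounds of [17] fare no better, up to polynomial factors. Subdividing edges makes the unrolled network layered without changing $\phi$. For a layered network of depth $d$ and width $H$, Hölder's inequality gives
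$$\phi\le n_{\rm in}^{1/p^*}H^{(d-1)[1/p^*-1/q]_+}\prod\nolimits_i\|W^i\|_{p,q}.$$

**Network size.** Multiplying the size by a suitable constant reduces $\log\Phi_n$ to at most its square root, and this can be repeated indefinitely. Parity is thus a target that three units realize exactly, while its least norm keeps decreasing with size, as [17] suggests. With $O(T)$ units the norm becomes polynomial: store the input in a delay line and multiply in $\mathcal M$ along a balanced tree, as in [15].

**The activation.** The ReLU properties listed in [17] are Lipschitz continuity, idempotency and homogeneity. They do not imply Theorem 2. The absolute value has all three, and $h_t=|h_{t-1}-x_t|$ tracks the parity of bits $x_t$ with path norm $T$.

## 4 Proofs

Suppose Theorem 2 fails. Put $N=|u|$, $\alpha=1/(3n+2)$ and $L=T^\alpha$. Then there are networks with $\phi(T)\le e^L$ satisfying its hypothesis along a sequence $T\to\infty$. In Sections 4.1–4.6, asymptotic notation refers to this sequence, and constants may depend on the fixed data of the theorem. We pass to subsequences freely, fix the architecture, and omit rounding.

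### 4.1 Balancing the Weights

The following is an approximate version, for shared weights, of the equivalence between path and per-unit regularization [18].

**Lemma 4.** *We may assume that the network has $n$ units and the form*
$$h_t=[z_t]_+,\qquad z_t=Wh_{t-1}+\kappa^{-t}Ux_t,\qquad h_0=0,\qquad \kappa=e^{8L/T},$$
*where each row of $(W\ U)$ has $\ell_1$ norm at most one. Its output is $a^\top h_t$ with $\|a\|_1\le1$, and it has margin $e^{-4L}$ on the words $wu^kw'$ of length at most $T/4$.*

*Proof.* Delay layer $i$ by $i-1$ steps and append $d-1$ arbitrary letters to $w'$. This gives a one-layer network $h_t=[Wh_{t-1}+Ux_t]_+$ with the same outputs. With $c=|U|\mathbf 1$, it satisfies $\sum_{s<T}|a|^\top|W|^sc\le e^L$. Put $R=T/2$ and
$$p=\sum_{s<R}\kappa^{-s}|W|^sc,\qquad p'=\kappa^{-R}|W|^Rc,\qquad\text{so that}\qquad \kappa^{-1}|W|p+c=p+p'.$$
Units with $p_j=0$ are unreachable, and we delete them. For $t\le R$ we have $h_t\le\kappa^tp$.

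Multiply the incoming weights of unit $j$ by $p_j/(p_j+p'_j)$, and call the new states $h'_t$. Then
$$|h_t-h'_t|\le\kappa^tp'+|W||h_{t-1}-h'_{t-1}|.$$
For $t\le T/4$, the output therefore changes by at most $\kappa^{t-R}\sum_{s<t}|a|^\top|W|^{s+R}c\le e^{-L}$.

Now use the states $\kappa^{-t}h'_t(j)/p_j$ and the output weights $e^{-L}a_jp_j$. The identity for $p+p'$ gives the row norms. The inequalities $|a|^\top p\le e^L$ and $\kappa^t\le e^{2L}$ give the other claims. Pad with zero units if necessary. ∎

### 4.2 A Gap in the Time Scales

A *node* is a pair $(j,r)\in[n]\times\mathbb Z_N$, standing for unit $j$ at times $t\equiv r$. Define a Markov chain on the states $(j,r,\chi)$, where $\chi=\pm1$. It moves to $(j',r-1,\chi\,\mathrm{sign}\,W_{jj'})$ with probability $|W_{jj'}|$, and is killed with the remaining probability.

We *lift* vectors $y_t$ to functions $Y_t(j,t\bmod N,\chi)=\chi y_t(j)$, with value zero after killing. The lift of $Wy_{t-1}$ at a state $\nu$ is $\mathbb E_\nu Y_{t-1}(X_1)$, where $X$ is the chain.

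For a set $C$ of states, let $E(C)$ be the largest expected time to leave $C$ or be killed, over starting states in $C$. Set $E(\emptyset)=1$.

**Lemma 5.** *There are an open interval $G\subseteq(0,1-\alpha)$ longer than $\alpha$ and a family of sets of states, called traps, none containing another, such that for every fixed $\theta\in G$:*

*(a) started in a trap, with probability $1-o(1)$ the chain stays in it for $T^\theta$ steps and visits all its states during that time;*

*(b) $E(C)=o(T^\theta)$ whenever $C$ contains no trap.*

*Proof.* Pass to a subsequence on which $\log_TE(C)\to\beta(C)\in[0,\infty]$ for every $C$. Call a nonempty set $C$ a *well* if $\beta(C)$ exceeds $\beta^-(C)=\max_{C'\subsetneq C}\beta(C')$. Every positive value of $\beta$ is attained by a well.

We first show that a well satisfies (a) for $\beta^-(C)<\theta<\beta(C)$. Start at a state attaining $E(C)$. Then $E(C)\le t+\Pr[\text{no exit by time }t]\,E(C)$, so the chain exits within $2T^\theta$ steps with probability $o(1)$. (If $E(C)=\infty$, start at a state from which it never exits.)

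For each $\nu\in C$, Markov's inequality shows that the chain leaves $C\setminus\{\nu\}$ within $T^\theta$ steps with probability $1-o(1)$. It therefore visits $\nu$. By the strong Markov property it also stays for $T^\theta$ steps when started at $\nu$, and the same argument shows that it then visits every state.

Suppose wells $C,C'$ share a state and $\beta(C)\le\beta(C')$. From that state the chain visits all of $C$ before leaving $C'$, so $C\subseteq C'$. Thus the wells form a forest under inclusion.

Each well contains a state with $r=0$. The forest therefore has at most $2n$ leaves, and at most $2n-1$ wells with two or more children. Any other well is the smallest well containing some state $(j,r,\chi)$. Its value of $\beta$ depends only on $j$, because shifting $r$ and flipping $\chi$ are symmetries of the chain. Hence $\beta$ takes at most $3n-1$ positive values.

Some open interval $G\subseteq(0,1-\alpha)$ of length $(1-\alpha)/(3n)>\alpha$ avoids these values. Let the traps be the minimal sets whose $\beta$ lies above $G$. They are wells with $\beta^-$ below $G$, which gives (a). A set containing no trap has $\beta$ below $G$, which gives (b). ∎

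Fix $\theta_1,\theta_2\in G$ with $\theta_2-\theta_1>\alpha$, and put
$$\tau=T^{\theta_1},\qquad M=T^{\theta_2}.$$
Since $G$ is open, a chain started in a trap visits all its states in $o(\tau)$ steps, and stays for any fixed multiple of $M$ steps, with probability $1-o(1)$.

For a set $A$ of nodes, let $D^A_t$ be the diagonal $0/1$ matrix selecting the units $j$ with $(j,t)\in A$. Put $B_A=D^A_NW\cdots D^A_1W$.

**Lemma 6.** *For large $T$, every eigenvalue $\lambda$ of $B_A$ is either fast, $|\lambda|\le1-1/\tau$, or slow, $|\lambda-1|\le1/M$.*

*Proof.* Suppose $\lambda$ is neither, along a subsequence. Let $P$ be the transition matrix restricted to the states over $A$. Extend an eigenvector of $B_A$ by $y_t=D^A_tWy_{t-1}$. For any $\omega$ with $\omega^N=\lambda$, the lift of $\omega^{-t}y_t$ is an eigenvector $Y$ of $P$ with eigenvalue $\omega$. Normalize $\|Y\|=1$, and note that $Y$ vanishes off $A$.

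We may assume that $W$ and $\lambda$ converge. A unimodular eigenvalue of the limit of $P$ comes from a closed recurrent class, and its order divides the period of that class. The projection of the class onto $(j,\chi)$ contains a cycle of length at most $2n$. Repeating this cycle gives a closed walk of length $N$ in the class, so the period divides $N$. Hence $\lambda\to1$, and we can take $\omega=1-s$ with $s\to0$.

By the Dmitriev–Dynkin inequality (see [11]), eigenvalues of a nonnegative matrix of order at most $k$, where $k\ge3$, and spectral radius at most one satisfy $\mathrm{Re}\,\omega+|\mathrm{Im}\,\omega|\tan(\pi/k)\le1$. Therefore $|s|=O(1-|\omega|)=O(1/\tau)$.

While the chain is over $A$, the expectation of $Y$ changes by at most $|s|$ per step. Over a stopping time of mean $o(\tau)$ it thus changes by $o(1)$. Start where $|Y|=1$, and stop on leaving $A$ or on entering a trap that lies over $A$. By Lemma 5(b), some such trap $C$ contains a state $\nu$ with $|Y(\nu)|=1-o(1)$. Starting in $C$ and stopping on leaving $C\setminus\{\nu\}$ shows that $Y=Y(\nu)+o(1)$ throughout $C$.

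Since $\lambda$ is not slow, $t=\lceil1/|s|\rceil=O(M)$. Lemma 5(a) gives $\omega^tY(\nu)=(P^tY)(\nu)=Y(\nu)+o(1)$. But $\omega^t=e^{-st}+o(1)$ with $|st|\to1$, which is bounded away from $1$. ∎

### 4.3 Slow Functions

Call a real function *slow* if it solves a homogeneous linear differential equation with constant coefficients, of order at most $n+1$, whose characteristic roots have modulus at most $1/M$. On short intervals these functions behave like polynomials.

**Lemma 7.** *Let $J\subseteq I$ be intervals with $|I|\le M$, and let $p,p_1,\dots,p_k$ be slow. With constants depending only on $n$ and $k$:*

*(i) $\max_J|p'|\le C\max_J|p|/|J|$;*

*(ii) $\max_I|p|\le C(|I|/|J|)^n\max_J|p|$;*

*(iii) on some subinterval of $J$ of length $c|J|$, every $p_i$ satisfies $|p_i|\ge c\max_J|p_i|$. In particular, each $p_i$ has constant sign there or is identically zero.*

*Proof.* Rescale $J$ to $[0,1]$ and normalize each nonzero function so that $(p(0),\dots,p^{(n)}(0))$ is a unit vector. The resulting functions lie in a fixed compact subset of $C^{n+1}[0,1]$ consisting of nonzero analytic functions. This gives $|p^{(i)}|\le C|J|^{-i}\max_J|p|$ on $J$ for $i\le n$, and hence (i). Solving the equation on $I$ from these initial data gives (ii).

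Any $k$ nonzero analytic functions are bounded away from zero on a common interval, and so are all nearby $k$-tuples. Compactness gives (iii). ∎

By (i), a bound on $p$ along one residue class modulo $N$ in a long interval extends to the whole interval, up to a factor of two.

Suppose a matrix of order at most $n+1$ has bounded entries and only fast and slow eigenvalues. Integrating its resolvent over $|\lambda|=1-1/(2\tau)$ shows that the fast spectral part of its $k$th power has norm
$$O\big(\tau^{n+1}e^{-k/(2\tau)}\big).\tag{1}$$
The entries of the slow part, at $k=t/N$, are slow functions of $t$ that solve a common equation.

Apply this to $W^N$, using exponents $\theta_0<\theta_1$ and $\theta_3>\theta_2$ from $G$ in place of $\theta_1,\theta_2$. On each residue class in $[\tau,T^{\theta_3}]$, the entries of $W^s$ are superpolynomially close to bounded slow functions. By (i), their derivatives are $O(T^{-\theta_3})$. Hence
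$$\|W^s-W^{s'}\|\le T^{-\Omega(1)}\qquad\text{for } s,s'\in[\tau,2M],\ s\equiv s'\ (\mathrm{mod}\ N).\tag{2}$$

### 4.4 The Amplitude of the Switching Nodes

Run the network on $wuuu\cdots$. Put $K=e^{\sqrt{\log T}}$ and $\varepsilon=e^{-5L}$. A *window* is a subinterval of $(|w|,|w|+M]$ of length at least $MK^{-O(1)}$. Every window is longer than $\tau L$ by a factor $T^{\Omega(1)}$.

Fix a window $I$. Let $S$ be the set of *switching* nodes, those at which $z_t$ takes both strict signs during $I$. Let $A$ be the nodes at which $z_t\ge0$ throughout $I$, and let $Z$ be the remaining nodes. Let $\sigma_t$ act as the identity on $A$, as zero on $Z$, and as the ReLU on $S$. For $J\subseteq I$, define
$$\mu(J)=\varepsilon+\max\{|z_t(j)|:t\in J,\ (j,t)\in S\},$$
where an empty maximum is zero.

**Lemma 8.** *For every window $J\subseteq I$ there are vectors $v_t$ and $q_t$, with $q_t$ supported on $S$, such that $g_t=h_t-v_t$ satisfies*
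$$g_t=\sigma_t(Wg_{t-1}+q_t)\quad(t\in I),\qquad z_t=Wg_{t-1}+q_t\ \text{ on }S.\tag{3}$$
*At each node, $v_t$ and $q_t$ are given by functions in one vector space $\mathcal E$ of slow functions, which also contains $\kappa^{-t}$. On the second half of $J$, $\|g_t\|\le\mu(J)$ and $\|q_t\|\le2\mu(J)$.*

*Proof.* Start from the true state at the beginning of $J$ and follow
$$\tilde v_t=D^A_t(W\tilde v_{t-1}+\kappa^{-t}Ux_t).$$
Since $\|W\|\le1$, induction gives $\|h_t-\tilde v_t\|\le\mu(J)-\varepsilon$ on $J$.

Over one period, $(\tilde v_t,\kappa^{-t})$ evolves by a matrix whose eigenvalues are those of $B_A$ together with $\kappa^{-N}$. The latter is slow because $\theta_2<1-\alpha$. Let $(v_t,\kappa^{-t})$ be the slow spectral part of this solution. It solves the same recursion, and extends backward in time because the slow eigenvalues are nonzero. By (1), $\|v_t-\tilde v_t\|\le\varepsilon$ after the first third of $J$.

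Set $q_t=Wv_{t-1}+\kappa^{-t}Ux_t$ on $S$. Since $v_t$ vanishes off $A$, (3) holds, and its second identity bounds $q_t$. ∎

Without the forcing term $q_t$, a solution of (3) cannot decay at an intermediate speed.

**Lemma 9.** *If $y_t=\sigma_t(Wy_{t-1})$ for all $t>t_0$, then $\|y_{t_0+3\tau}\|\le\|y_{t_0+M}\|+o(\|y_{t_0}\|)$, uniformly in $t_0$ and $y_{t_0}$.*

*Proof.* Count time from $t_0$ and normalize $\|y_0\|=1$. The norm $\|y_t\|$ is nonincreasing. Since $\sigma_t(x)$ lies between $0$ and $x$, the positive part of the lift satisfies
$$Y_t^+(\nu)\le\mathbb E_\nu Y^+_{t-1}(X_1).\tag{4}$$
Call a state *blocked* if it lies over $Z$, or over $S$ with $\chi=-1$. At blocked states $Y_t\le0$. At all other states $Y_t(\nu)\ge\mathbb E_\nu Y_{t-1}(X_1)$, with equality over $A$.

We claim that $Y_t^+\le\|y_M\|+o(1)$ on every trap $C$ for $2\tau\le t\le3\tau$. If $C$ has a blocked state, stop the chain there and use (4).

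Otherwise, for $\nu\in C$ and $\tau\le t\le2M$, we show that
$$Y_t(\nu)=\mathbb E_\nu Y_\tau(X_{t-\tau})+o(1).\tag{5}$$
The inequality $\ge$ holds because the chain stays in $C$. So does equality if $C$ lies over $A$. In the remaining case, $C$ contains a state over $S$ with $\chi=1$, where $Y\ge0$. Stopping there gives $Y_\tau\ge-o(1)$ on $C$, and then (4) gives the inequality $\le$.

The expectation in (5) is the lift of $W^{t-\tau}y_\tau$. By (2), it changes by $o(1)$ when $t\in[2\tau,3\tau]$ is replaced by a congruent time in $[M,M+N]$. This proves the claim.

Finally, start from any state at time $3\tau$. By Lemma 5(b), with probability $1-o(1)$ the chain is killed or enters a trap within $\tau$ steps. Now (4) and the claim bound $\max Y^+_{3\tau}=\|y_{3\tau}\|$. ∎

**Lemma 10.** *Let $I'$ be the second half of $I$. Every window $J\subseteq I'$ satisfies $\mu(I')\le T^2\mu(J)$.*

*Proof.* Apply Lemma 8 to $J$ and put $\delta=T\mu(J)$. By Lemma 7(ii), $\sum_{t\in I}\|q_t\|\le MK^{O(1)}\mu(J)\le\delta$, and $\|g_t\|\le K^{O(1)}$ on $I$.

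For $t$ in the first half of $I$, consider the unforced solution started from $g_t$. It stays within $\delta$ of $g$, so its norm is at most $2\delta$ at the end of $J$. Lemma 9 then gives
$$\|g_{t+3\tau}\|\le3\delta+\tfrac12\|g_t\|.$$
Iterating over the first half of $I$ brings $\|g\|$ below $6\delta+\varepsilon$. Afterwards it can grow by at most $\delta$. By (3), $\mu(I')\le10\delta$. ∎

### 4.5 Freezing a Node

**Lemma 11.** *The window $I$ contains a window $J$ with $\mu(J)\le2K\varepsilon$, or a window on which some node of $S$ does not switch.*

*Proof.* Let $c$ be the constant of Lemma 7(iii) for $nN2^{nN}$ functions.

**Choosing the window.** Begin with $J=I'$. While some subinterval $J'$ of length $c|J|/6$ has $\mu(J')<\mu(J)/K$, replace $J$ by $J'$. After $3\sqrt{\log T}$ replacements we would have a window contradicting Lemma 10. So the process stops at a window $J$.

Write $\mu=\mu(J)$ and $\ell=|J|$, and assume $\mu>2K\varepsilon$. Every subinterval of length $c\ell/6$ then contains a time at which some node of $S$ has $|z_t|\ge\mu/(2K)$.

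Apply Lemma 8 to $J$. For real $t$, let $q(t)=(q(t)_r)_{r\in\mathbb Z_N}$ collect the slow functions that give $q_t$ at each node. On the second half of $J$, $\|q(t)\|=O(\mu)$ and $\|q'(t)\|=O(\mu/\ell)$.

**A reference trajectory.** Put $\zeta=1-1/\ell$. For each real $t$, the system
$$\bar g_r=\sigma_r(\bar z_r),\qquad \bar z_r=\zeta W\bar g_{r-1}+q(t)_r\qquad(r\in\mathbb Z_N)\tag{6}$$
has a unique solution $\bar g(t),\bar z(t)$, by contraction.

Replace each ReLU in (6) by the identity or by zero, in all possible ways. Each resulting linear system has a unique solution, with coordinates in $\mathcal E$. Apply Lemma 7(iii), on the second half of $J$, to the coordinates of $\bar z$ in all these systems. This gives an interval $J^*$ of length $c\ell/2$.

A replacement that agrees with (6) at one point of $J^*$ agrees with it throughout, since no sign changes. Hence on $J^*$ each coordinate $p$ of $\bar z$ has constant sign, varies by at most a constant factor, and satisfies
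$$|p'|=O(|p|/\ell).\tag{7}$$

We next show that $\|\bar z\|=O(\mu)$ on $J^*$. Let $\langle\cdot\rangle$ denote averages over $J^*$, taken over real times for $\bar g,\bar z,q$ and over each residue class for $g$. Since the signs are constant, $\langle\bar g\rangle$ and $\langle\bar z\rangle$ solve (6) with forcing $\langle q\rangle$.

The average of $Wg_{t-1}+q_t$ over $t\equiv r$ is
$$\xi_r=\zeta W\langle g\rangle_{r-1}+\langle q\rangle_r+O(\mu/\ell).$$
We have $\langle g\rangle=\xi$ on $A$ and $\langle g\rangle=0$ on $Z$. On $S$ we have $\langle g\rangle=\max(\xi,\langle g\rangle)$, while $\langle\bar g\rangle=\max(\langle\bar z\rangle,0)$. Therefore $\Delta=\|\langle g\rangle-\langle\bar g\rangle\|$ satisfies
$$\Delta\le\max\{\zeta\Delta+O(\mu/\ell),\ \mu\}.$$
So $\Delta=O(\mu)$ and $\|\langle\bar z\rangle\|=O(\mu)$. Each coordinate of $\bar z$ is comparable to its average, which gives the bound.

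Write $\bar g_t=\bar g(t)_{t\bmod N}$, and similarly $\bar z_t$. Define $\rho_t(x)=\sigma_t(\bar z_t+x)-\sigma_t(\bar z_t)$. By (3), (6) and (7), on $J^*$,
$$g_t-\bar g_t=\rho_t\big(W(g_{t-1}-\bar g_{t-1})\big)+O(\mu/\ell).$$

Choose a time $t_1+1$ in the middle third of $J^*$ at which a node of $S$ has $|z_{t_1+1}|\ge\mu/(2K)$. Put $t_0=t_1-\ell/K^2$. Let $y_t=\rho_t(Wy_{t-1})$ start from $y_{t_0}=g_{t_0}-\bar g_{t_0}$. Then
$$\|y_t\|=O(\mu),\qquad\|g_t-\bar g_t-y_t\|=O(\mu/K^2)\qquad(|t-t_1|\le\ell/K^2).\tag{8}$$

**The remainder varies slowly.** Put $k=\ell/K^4$, and let $s\in[0,k]$ be a multiple of $N$. We show that $d_t=|y_{t+s}-y_t|$ is $O(\mu/K^2)$ at $t=t_1$.

Let $Q=|W|$ and $e_t=|Wy_{t-1}-y_t|$. Since $\rho_t(x)$ lies between $0$ and $x$, we have $e_t\le Q|y_{t-1}|-|y_t|$. Telescoping gives
$$\sum_{t_0<i\le t}Q^{t-i}e_i\le Q^{t-t_0}|y_{t_0}|=O(\mu).\tag{9}$$

By (7), $|\bar z_{t+s}-\bar z_t|\le\gamma\min(|\bar z_t|,|\bar z_{t+s}|)$ with $\gamma=O(K^{-4})$. There are three kinds of node.

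- Off $S$, we have $\rho_{t+s}=\rho_t$, so $d_t\le Qd_{t-1}$.
- On $S$ with $\bar z\ge0$, we have $\rho_t(x)=\max(x,-\bar z_t)$. So $d_t\le\max(Qd_{t-1},\delta)$ for a scalar $\delta=O(\gamma\mu)$.
- On $S$ with $\bar z<0$, we have $\rho_t(x)=[x+\bar z_t]_+$. Here $\rho_{t+s}(x)\ne\rho_t(x)$ only if $x>\min(|\bar z_t|,|\bar z_{t+s}|)$, and then $x-\rho_t(x)$ is at least this minimum. So $d_t\le Qd_{t-1}+\gamma e_t$.

In all cases $[d_t-\delta]_+\le Q[d_{t-1}-\delta]_++\gamma e_t$. Together with (9), this gives
$$d_{t_1}\le Q^{t_1-t}d_t+O(\gamma\mu)\qquad(t_0\le t\le t_1).\tag{10}$$

Split $(t_0,t_1]$ into $K^2/2$ intervals of length $2k$. One of them, say $(b,b+2k]$, contributes $O(\mu/K^2)$ to the sum (9) for both $t=t_1$ and $t=t_1+s$. For $t=b+k$, unrolling the recursion gives
$$d_t\le|(W^{k+s}-W^k)y_b|+\sum_{b<i\le t}Q^{t-i}e_i+\sum_{b<i\le t+s}Q^{t+s-i}e_i.$$
Multiply by $Q^{t_1-t}$. The first term is at most $T^{-\Omega(1)}\mu$ by (2). The other two are $O(\mu/K^2)$ by the choice of $b$. Now (10) gives $\|d_{t_1}\|=O(\mu/K^2)$.

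Combining this with (8) and the derivative bounds on $\bar z$ and $q$, we get $z_{t_1+1+s}=z_{t_1+1}+O(\mu/K^2)$ on $S$. The chosen node has magnitude at least $\mu/(2K)$, so it keeps its sign on a window of length $k$. ∎

### 4.6 Proof of Theorem 2

Apply Lemma 11 repeatedly, starting from $I=(|w|,|w|+M]$. The second alternative reduces the number of switching nodes, so it occurs at most $nN$ times. We reach a window $J$ with $\mu(J)\le2K\varepsilon$. By Lemma 8, $\|h_t-v_t\|\le2K\varepsilon$ on its second half.

For $t=|w|+kN$, the output on $wu^kw'$ is $F(h_t,\kappa^{-t})$, where $F$ is a ReLU network of bounded size that is $1$-Lipschitz in its first argument. Feed $(v_t,\kappa^{-t})$ to $F$ instead. Under each fixed activation pattern, every pre-activation and the output belong to $\mathcal E$. By Lemma 7(iii), all these functions have constant sign, possibly zero, on a common window. There the actual pattern is constant, and so is the sign of $F(v_t,\kappa^{-t})$.

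On that window, the true output takes values at least $e^{-4L}$ and values at most $-e^{-4L}$. It differs from $F(v_t,\kappa^{-t})$ by at most $2Ke^{-5L}<e^{-4L}$, a contradiction. ∎

### 4.7 Proof of Theorem 3

Put $b=\lceil T^{1/k}\rceil$ and $D=6k+6$. We use a single layer, and call an affine function of its state a *signal*. One unit computes, a step later, a conjunction of Boolean signals and a test of the new letter. Two units compute $\min(1,[\cdot]_+)$. A unit with constant input provides the signal $\mathbf 1[t=0]$.

Signals with values in $\mathcal M$ are one-hot. The indicator of the identity is one minus the sum of the others, so these signals start at the identity. Multiplying or delaying them takes $O(1)$ units and one step.

Write $t=FD+r$ with $0\le r<D$, and call $F$ the *frame* and $r$ the *phase*. A ring of $D$ units with weights one supplies the phase. For $j\le2D$, the recursion $G^j_{t+1}=G^{j-1}_t\eta(x_{t+1})$, with $G^0$ the identity, supplies the product $G_t^j$ of the last $\min(j,t)$ letters.

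**Clocks.** For $i=k,\dots,1$ we construct $c_i(t)=\mathbf 1[t\equiv5i \bmod\tau_i]$, where $\tau_i=Db^i$. Two units store a complex number $\xi_t$, with real and imaginary parts offset by $T$. At each step it is multiplied by $e^{2\pi(\mathrm i-1)/\tau_i}$. The absolute row sums of this map are at most one.

We add a number of modulus one after time $0$ and, if $i<k$, whenever $c_{i+1}=1$. Since $\tau_i$ divides $\tau_{i+1}$, these two numbers can be chosen so that
$$\xi_t=a_te^{2\pi\mathrm it/\tau_i},\qquad e^{-2\pi b}\le a_t\le T\qquad(1\le t\le T).$$
As $\tau_i$ is even, $t\equiv t'\pmod{\tau_i}$ holds exactly when both numbers $\sin\big(2\pi(\tfrac12\pm(t-t'))/\tau_i\big)$ are positive. Their magnitudes are at least $2/\tau_i$, and their products with $a_t$ are real-linear in $\xi_t$. Multiply by $e^{2\pi b}\tau_i$, clip to $[0,1]$, and take the conjunction. With $t'=5i-2$ this gives $c_i$.

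**Registers.** Register $i$ has units $X_g$ and $E_{g,e}$ for $g,e\in\mathcal M$. It receives Boolean pulses $p_e$, at most one at a time, and obeys
$$E_{g,e}(t+1)=[X_g(t)+p_e(t)-1]_+,$$
$$X_g(t+1)=\Big[X_g(t)-\sum_ep_e(t)-c_i(t)+\frac1T\sum_{g'e=g}E_{g',e}(t)+\mathbf 1[g=1]\,c_i(t-1)\Big]_+ .$$
It stores $g$ when $X_g\in(0,1]$ and its other units vanish. In two steps, a pulse $e$ replaces $g$ by $ge$ and divides the amplitude by $T$. In two steps, a tick of $c_i$ resets it to the identity with amplitude one.

Its Boolean readout is $\hat X_g(t+1)=\min(1,T^bX_g(t))$. It sends the pulses $[\hat X_g(t)+c_i(t)-1]_+$ to register $i+1$ at time $t+1$. Register $1$ receives $G^D_{FD}$ as a pulse at time $FD+1$.

Every register is empty until its first tick, in frame $0$. Register $i$ receives pulses only at phase $5i-4$ and ticks only at phase $5i$, so its operations do not overlap. It receives at most $b$ pulses between ticks, so its readout is exact. After frame $0$, each tick passes its content to the next register, and register $k$ does not tick again by time $T$.

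By induction, from phase $5k+3$ of frame $F$ to the end of that frame, the product of the readouts of registers $k,\dots,1$ is $\eta(x_1\cdots x_{FD})$.

**Output.** A chain of $k-1$ multipliers delivers this product by phase $D-1$. A delay line of length $D$ keeps it available until the next delivery. Before the first delivery, the relevant position of the line holds the identity.

Thus $\eta(x_1\cdots x_{t+1})$ is the product of one position of the delay line, one of the $G_t^j$, and $\eta(x_{t+1})$, with both indices determined by the phase. So $O(D)$ conjunctions give the output $\pm1$. The total size is $O(k)$.

**Path norm.** The only cycles lie in the ring, the oscillators and the registers. Within each strongly connected component, the absolute row sums are at most $1+|\mathcal M|^2/T$. Edges inside components therefore contribute a total factor $O(1)$ over $T$ steps. A path uses $O(k)$ other edges. For each there are $T^{O(1)}$ choices of time and endpoints, and its weight is $T^{O(b)}$. Hence $\phi(T)\le T^{O(kb)}$. ∎

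### 4.8 Proof of Theorem 1

Suppose $\mathcal L\notin\mathrm{AC}^0$. By [1], there are words $u_0,u_1$ of equal positive length such that $\eta(u_0)$ is the identity of a group and $\eta(u_1)$ is another of its elements. Some context $(w,w')$ distinguishes them. With $u=u_1u_0^{(2n)!-1}$, membership of $wu^kw'$ in $\mathcal L$ is periodic and nonconstant in $k\ge1$. Theorem 2 gives the lower bound. Theorem 3, with $k$ proportional to $n$, gives the upper bound.

For $\mathcal L\in\mathrm{AC}^0$ we use a standard cascade, as in [12, 21]. By [1] and the equivalence of first-order and temporal logic on finite words [7], $\mathcal L$ is defined at the last position by a formula built from letter tests, position tests modulo a fixed $q$, Boolean operations, "previous" and "since".

Give each subformula a layer and copy the earlier signals upward. A ring supplies the position tests. Boolean operations and "previous" need no cycles. "Since" is the recursion $s_t=b_t\vee(a_t\wedge s_{t-1})$. It is computed by $s_t=r_t+b_t$, where
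$$r_t=[r_{t-1}+b_{t-1}+a_t-b_t-1]_+ .$$
The only cycles are the ring and self-loops, all with weights one. The path norm of this fixed network is therefore polynomial in $T$. ∎

## 5 Discussion

For recurrent networks of fixed size, removing the explicit depth factor from a path-norm bound does not remove its dependence on depth. On every regular task outside $\mathrm{AC}^0$, a factor $\exp(T^{\Theta(1/n)})$ remains inside the norm. The two proofs give the same reason: $n$ units provide $\Theta(n)$ time scales, and bridging a ratio $b$ between consecutive scales costs path norm roughly exponential in $b$.

The exponent is determined only up to a constant depending on the language. Our threshold on $T$ is not explicit, so the least size that permits a polynomial path norm remains open; we show that it tends to infinity. The lower bound also requires correctness at many lengths up to $T$, and does not cover a network that answers only at length $T$. Finally, the proof uses the Markov chain defined by the absolute weights, and so does not apply to bounds based on the spectral norm.

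## Bibliography

[1] D. Barrington, K. Compton, H. Straubing, D. Thérien. Regular languages in NC¹. *JCSS*, 1992.

[2] A. Barron, J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800.

[3] M. K. Camlibel, J.-S. Pang, J. Shen. Conewise linear systems: non-Zenoness and observability. *SIAM J. Control Optim.*, 2006.

[4] M. Chen, X. Li, T. Zhao. On generalization bounds of a family of recurrent neural networks. arXiv:1910.12947.

[5] S. El Hihi, Y. Bengio. Hierarchical recurrent neural networks for long-term dependencies. *NIPS*, 1995.

[6] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[7] D. Gabbay, A. Pnueli, S. Shelah, J. Stavi. On the temporal analysis of fairness. *POPL*, 1980.

[8] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

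[9] A. Gonon, N. Brisebarre, E. Riccietti, R. Gribonval. A path-norm toolkit for modern networks. *ICLR*, 2024.

[10] R. Grazzi, J. Siems, A. Zela, J. Franke, F. Hutter, M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.

[11] R. Kellogg, A. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra Appl.*, 1978.

[12] N. Knorozova, A. Ronca. On the expressivity of recurrent neural cascades. *AAAI*, 2024.

[13] E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.*, 1980.

[14] P. Koiran, E. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.*, 1998.

[15] B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

[16] J. Miller, M. Hardt. Stable recurrent models. *ICLR*, 2019.

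[17] B. Neyshabur. *Implicit Regularization in Deep Learning*. PhD thesis, TTIC, 2017. arXiv:1709.01953.

[18] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[19] F. Nowak, R. Cotterell, R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.

[20] S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.

[21] Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: a formal language perspective. arXiv:2405.17394.
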